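# The Hardness of Reasoning about Probabilities and Causality without Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Zander, Bläser, and Liśkiewicz (2023) proved that satisfiability for probabilistic and causal languages with summation is complete for succ∃ℝ, the succinct version of ∃ℝ. Their reduction and its later refinements multiply probabilities. We show that multiplication is not needed. The problem is succ∃ℝ-complete already for a conjunction of two inequalities between sums of ordinary conditional probabilities, while for one such inequality it is NEXPTIME-complete. If multiplication is allowed and conditioning is not, the problem is NEXPTIME-complete in degree two and succ∃ℝ-complete in degree three. All results hold on each level of Pearl's Causal Hierarchy.

## 1 Introduction

Many questions in probabilistic and causal inference ask whether some model is consistent with a list of assumptions. They are satisfiability problems, and their difficulty depends on the language in which the assumptions are written.

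We study the languages of Pearl's Causal Hierarchy with a summation operator. They have two sources of nonlinearity. The first is *multiplication*, as in

$$\sum_{\mathbf x}\big(\mathbb P(\mathbf x,Y{=}0)-\mathbb P(\mathbf x,Y{=}1)\big)^2\le 0,$$

which says that the binary variable $Y$ is uniform and independent of $\mathbf X$. The second is *conditioning*, as in

$$\sum_{\mathbf x}\mathbb P(Y{=}0\mid \mathbf x)\le\sum_{\mathbf x}\mathbb P(Y{=}1\mid \mathbf x),$$

which says that the rate of $Y{=}1$, averaged over all strata, is at least one half. The first formula imposes exponentially many equations. The second only bounds an average, and so appears much weaker. We show that two inequalities built from such sums already have the complexity of the full language.

**Our Contribution.** The main theorem of van der Zander et al. [2023] states that satisfiability is succ∃ℝ-complete for the full probabilistic and interventional languages. We strengthen it as follows. Call a probability *plain* if its event and its condition, if any, are conjunctions of atoms $X{=}x$.

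**Theorem 1.1 (Main).** *The following holds for the probabilistic, interventional, and counterfactual languages with summation over binary variables.*

*(a) Without multiplication, satisfiability is succ∃ℝ-complete, already for conjunctions of two inequalities. For a single inequality it is NEXPTIME-complete.*

*(b) Without conditioning, satisfiability is succ∃ℝ-complete in degree three, already for conjunctions of two inequalities. For arbitrary formulas of degree two it is NEXPTIME-complete.*

*The lower bounds use only plain probabilities. The upper bounds hold for every fixed finite domain.*

Thus neither the number of inequalities in (a) nor the degree in (b) can be lowered, unless NEXPTIME = succ∃ℝ.

**The Existential Theory of the Reals.** The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of Boolean combinations of polynomial inequalities. For succ∃ℝ, the formula may be exponentially long and is described by a Boolean circuit. It is known that NEXPTIME ⊆ succ∃ℝ ⊆ EXPSPACE [van der Zander et al., 2023], and that succ∃ℝ equals nondeterministic exponential time on real RAMs [Bläser et al., 2024].

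**Previous Work on the Hardness of Satisfiability Problems.** Without summation, satisfiability is NP-complete for linear terms in unconditional probabilities [Fagin et al., 1990] and ∃ℝ-complete for polynomial terms [Mossé et al., 2022]. With summation, the theorem of van der Zander et al. was extended to counterfactuals by Ibeling et al. [2024] and Dörfler et al. [2025]. Bläser et al. [2024] proved that the hardness survives the removal of conditioning. These hardness proofs add up squares of quadratic equations, so they use degree at least four.

Two results are closest to ours. First, comparisons of conditional probabilities without summation are ∃ℝ-complete [Mossé et al., 2022; Ibeling et al., 2023]. There, each equation gets its own comparisons, which would give exponentially many for a succinct system. Second, Dörfler et al. [2025] classified the languages with summation that have neither multiplication nor conditioning. The table combines their completeness results (†) with ours.

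| Terms with Σ | prob. | interven. | counterfact. | Source |
|---|---|---|---|---|
| degree 1, no conditioning | NP^PP | PSPACE | NEXPTIME | † |
| degree 2, no conditioning | NEXPTIME | NEXPTIME | NEXPTIME | Thm. 1.1(b) |
| degree 3, no conditioning | succ∃ℝ | succ∃ℝ | succ∃ℝ | Thm. 1.1(b) |
| degree 1, one inequality | NEXPTIME | NEXPTIME | NEXPTIME | Thm. 1.1(a) |
| degree 1, two or more inequalities | succ∃ℝ | succ∃ℝ | succ∃ℝ | Thm. 1.1(a) |

For plain probabilities, the first entry drops to NP [Dörfler et al., 2025, Prop. 6]. Adding only the conditioning bar to that language therefore raises its complexity from NP to succ∃ℝ. This jump is strict, since NP ≠ NEXPTIME.

**Structure of the Paper.** Sec. 2 fixes the notation, and Sec. 3 states the upper bounds and the result for one inequality. Sec. 4 provides tools for sums of ratios, and Sec. 5 contains the main reductions. The remaining proofs are in the appendix.

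## 2 Preliminaries

**Syntax of Probabilistic and Causal Languages.** All endogenous variables have the same fixed finite domain $\mathit{Val}$. An atom has the form $X{=}x$, where $x$ is a value or a summation variable. Probabilistic events are Boolean combinations of atoms. Interventional events have the form $[\alpha]\delta$, where $\alpha$ is a conjunction of atoms and $\delta$ is a probabilistic event. Counterfactual events are Boolean combinations of interventional events. Terms are given by

$$\mathbf e::=\mathbb P(\delta)\ \big|\ \mathbb P(\delta\mid\delta')\ \big|\ \mathbf e+\mathbf e'\ \big|\ \mathbf e\cdot\mathbf e'\ \big|\ \textstyle\sum_x\mathbf e ,$$

where $x$ ranges over $\mathit{Val}$. On the interventional level, $\delta$ and $\delta'$ refer to the same intervention. A formula is a Boolean combination of inequalities $\mathbf e\le\mathbf e'$ without free summation variables.

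A probability has *degree* one. Addition takes the maximum of the degrees, multiplication adds them, and summation preserves them. A formula is of degree $d$ if all its terms have degree at most $d$. So degree one means that no multiplication occurs.

For $\mathit{Val}=\{0,1\}$, integer coefficients need no multiplication. We write $2^k\mathbf e$ as $\sum_{x_1}\cdots\sum_{x_k}\mathbf e$ with fresh summation variables, and obtain other multiples from binary expansions. Negative summands move to the other side of the inequality. The constants $1$ and $0$ are $\sum_x\mathbb P(X{=}x)$ and $\mathbb P(X{=}0\wedge X{=}1)$. These encodings have polynomial size, and we use them without further mention.

**Semantics.** Formulas are interpreted in recursive structural causal models (SCMs). In an SCM the endogenous variables are ordered, and each is a function of its predecessors and of a random exogenous value. An intervention replaces some of the functions by constants. The term $\mathbb P(\delta\mid\delta')$ denotes $\mathbb P(\delta\wedge\delta')/\mathbb P(\delta')$. As in [Ibeling et al., 2024], an inequality is false if one of its conditions has probability zero; see also Remark 4.6. On the probabilistic level, a model amounts to a joint distribution.

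**Complexity Notation.** Reductions are polynomial-time many-one reductions. "Exponential" means $2^{\mathrm{poly}}$ in the input length. For a distribution $p$ on a finite set, we write $p(A\mid B)=p(A\cap B)/p(B)$. We identify a point with its singleton.

## 3 Satisfiability Problems

The satisfiability problem of a language asks whether a given formula holds in some SCM. The validity problem asks whether it holds in all SCMs. It suffices to prove lower bounds on the probabilistic level and upper bounds on the counterfactual level.

The upper bounds rest on a standard small-model argument, which goes back to Fagin et al. [1990]. A *unit* is a deterministic SCM, given by the tables of its functions. A list of units with a common variable order, together with a probability vector of weights, is an SCM.

**Lemma 3.1.** *Every satisfiable formula has a model that consists of at most exponentially many units of exponential size, all of positive weight.*

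A real RAM can guess such a model and evaluate the formula in exponential time. This gives the known membership of all our problems in succ∃ℝ. In two cases, no real numbers have to be guessed.

**Proposition 3.2.** *Satisfiability of a single inequality of degree one is in NEXPTIME. It is NEXPTIME-hard for plain probabilities over binary variables.*

**Proposition 3.3.** *Satisfiability is in NEXPTIME for formulas without conditioning in which every subterm $\sum_x\mathbf e$ has degree at most two.*

Proposition 3.3 allows arbitrary degree outside the summation signs. By passing to negations, Theorem 1.1 also determines the complexity of validity.

**Corollary 3.4.** *On each level, validity is co-succ∃ℝ-complete for formulas without multiplication. Without conditioning, it is co-succ∃ℝ-complete in degree three and co-NEXPTIME-complete in degree two.*

## 4 Sums of Ratios, Succinctly

All our reductions start from the following normal form.

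**Definition 4.1.** A *standard system* has unknowns $\xi_0,\dots,\xi_{N-1}\in[0,1]$ and, for $0\le j<J$, the equations

$$\xi_{i_1(j)}+\xi_{i_2(j)}+\xi_{i_3(j)}=1, \tag{1}$$
$$\xi_{i_4(j)}^2=\xi_{i_5(j)}. \tag{2}$$

Here $N,J\ge2$ are powers of two, and the functions $i_1,\dots,i_5$ are given by Boolean circuits. Indices may coincide.

**Lemma 4.2.** *(a) Solvability of standard systems is succ∃ℝ-hard. (b) Solvability of the equations (1) alone over $\{0,1\}$ is NEXPTIME-hard.*

Our substitute for squaring an equation is the function

$$
\begin{aligned}
f(w,x,y)={}&\frac{3w+2x}{2w+x}-\frac{4w+6x+2y}{3w+5x+2y}+\frac{8w+4x}{3w+2x}\\
&-\frac{12w+20x+8y}{4w+6x+2y}+\frac{w+4x+2y}{6w+7x+2y}.
\end{aligned}\tag{3}
$$

**Lemma 4.3.** *For $w>0$ and $x,y\ge0$ we have $f(w,x,y)\ge0$, with equality if and only if $x^2=wy$.*

*Proof.* Put $a=3w+2x$, $b=2w+x$, and $c=w+4x+2y$. These numbers are positive, and

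$$f=\Big(\frac ab-\frac{a+c}{b+c}\Big)+4\Big(\frac ba-\frac{b+c}{a+c}\Big)+\frac c{a+b+c}.$$

Let $U=a(a+c)$ and $V=b(b+c)$. The two brackets equal $c(a-b)/V$ and $-c(a-b)/U$. Since $U-V=(a-b)(a+b+c)$, we get

$$f=\frac c{a+b+c}\Big(\frac{U-V}V-4\,\frac{U-V}U+1\Big)=\frac{c\,(U-2V)^2}{(a+b+c)\,UV}.$$

Expanding gives $U-2V=2(x^2-wy)$. ∎

Next we describe a class of exponential sums that plain probabilities can express.

**Definition 4.4.** A *layer* over $\Omega=\{0,1\}^n$ is an expression

$$\sum_{z\in\{0,1\}^m}p(A\mid B_z),$$

where $A\subseteq\Omega$ and the sets $B_z\subseteq\Omega$ are pairwise disjoint. It is given by a circuit which, on input $\omega$, reports whether $\omega\in A$, whether $\omega$ lies in some $B_z$, and if so, the index $z$. A *layered sum* is an explicitly listed linear combination of layers, with integer coefficients written in binary.

Taking $m=0$ and the condition $\Omega$ shows that $p(A)$ and the constant $1$ are layers. We call a distribution $p$ on $\Omega$ *admissible* if all conditions $B_z$ under consideration have positive probability.

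**Lemma 4.5.** *From layered sums $F_1,\dots,F_k$ one can compute in polynomial time a conjunction of $k$ inequalities of degree one, with plain probabilities over binary variables, that is satisfiable if and only if some admissible $p$ satisfies $F_1(p)\le0,\dots,F_k(p)\le0$.*

*Proof.* We use Tseitin's gate variables. Take random variables $\mathbf X=(X_1,\dots,X_n)$ and one further binary variable for every gate of every circuit. Call a joint outcome *correct* if each gate variable equals the value of its gate on input $\mathbf X$. Let $\nu_1,\dots,\nu_q$ list the conjunctions of at most three atoms that assign values to a gate and its inputs in violation of the gate's truth table. An outcome is incorrect exactly if some $\nu_r$ holds.

For a layer, let $\delta_A$ be the atom saying that its circuit reports membership in $A$. Let $\delta_z$ be the conjunction saying that it reports membership in $B_z$. The bits of $z$ occur in $\delta_z$ as summation variables. Let $\Lambda$ be the sum of $|\lambda|2^m$ over all layers, where $\lambda$ is the coefficient of the layer, and put $K=\Lambda+1$. In each inequality $F_i\le0$, replace every weighted layer by

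$$\sum_z\Big(\lambda\,\mathbb P(\delta_A\mid\delta_z)+K\,\mathbb P(\nu_1\mid\delta_z)+\dots+K\,\mathbb P(\nu_q\mid\delta_z)\Big).\tag{4}$$

If $p$ is an admissible solution, draw $\mathbf X$ from $p$ and set the gate variables correctly. This model satisfies the new inequalities.

Conversely, consider a model of the new inequalities. Each $\delta_z$ has positive probability. Let $\theta_z$ be the probability of an incorrect outcome given $\delta_z$. The terms with coefficient $K$ in the $z$th summand of (4) add up to at least $K\theta_z$. If some $\theta_z$ were $1$, the left side of its inequality would be at least $K-\Lambda>0$. So all $\theta_z$ are less than $1$.

Hence the distribution $p$ of $\mathbf X$, conditioned on a correct outcome, is defined and admissible. Splitting into correct and incorrect outcomes gives

$$\big|\mathbb P(\delta_A\mid\delta_z)-p(A\mid B_z)\big|\le\theta_z.$$

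Since $K\ge|\lambda|$, the $z$th summand of (4) is at least $\lambda\,p(A\mid B_z)$. Thus $F_i(p)\le0$ for all $i$. ∎

*Remark 4.6.* One may prefer to give $\mathbb P(\delta\mid\delta')$ the value $0$ when $\mathbb P(\delta')=0$. Adding $K(1-\mathbb P(\delta_z\mid\delta_z))$ to each summand of (4) then excludes null conditions. So our lower bounds also hold under that convention.

## 5 Proof of the Main Theorem

By Sec. 3, it remains to prove the succ∃ℝ-hardness in part (a) and the two lower bounds in part (b). These are Propositions 5.2 and 5.3.

Fix a standard system. Since the conditions within a layer must be disjoint, we give each equation its own copies of the unknowns. We use points $u_{i,t}$ and $\bar u_{i,t}$ for $0\le i<N$ and $0\le t<16J$, and points $w_{j,s}$ for $0\le j<J$ and $0\le s<8$. The *test sets* are of four types:

1. $\{u_{i,t},\bar u_{i,t}\}$;
2. $\{\bar u_{i,t},u_{i,t+1}\}$, with $t+1$ taken modulo $16J$;
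3. $\{w_{j,s}\}$;
4. $\{u_{i_1(j),16j},\ u_{i_2(j),16j+1},\ u_{i_3(j),16j+2}\}$.

We pad types 3 and 4 with singletons of fresh points, so that each type has $16NJ$ sets. Sets of the same type are pairwise disjoint. A circuit of polynomial size finds the set of a given type that contains a given point. For type 4 and the point $u_{i,t}$, it only has to inspect equation $j=\lfloor t/16\rfloor$.

Each proof below adds further points. We encode the names of all points as strings in $\Omega=\{0,1\}^n$, where $n\ge2$ is polynomial and at least one string stays unused. Put $\varepsilon=2^{-n-1}$, and call $\mu(T)=p(T)/\varepsilon$ the *mass* of $T$. Any nonnegative masses on the named points with total at most $2^{n+1}$ extend to a distribution, since an unused string can take the remainder.

**Lemma 5.1.** *If all test sets have mass $1$, then there is a solution $\xi\in[0,1]^N$ of (1) with $\mu(u_{i,t})=\xi_i$ and $\mu(\bar u_{i,t})=1-\xi_i$ for all $i,t$. Conversely, for any such $\xi$, these masses, together with mass $1$ on the $w_{j,s}$ and the padding points, give every test set mass $1$.*

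*Proof.* Types 1 and 2 say that $\mu(u_{i,t})=1-\mu(\bar u_{i,t})=\mu(u_{i,t+1})$. Given this, type 4 expresses (1). ∎

**Proposition 5.2.** *Satisfiability of a conjunction of two inequalities of degree one, with plain probabilities over binary variables, is succ∃ℝ-hard.*

*Proof.* We first construct a layered sum $G$ that penalizes test sets whose mass is not $1$. We then simulate the function $f$ with an error that this penalty dominates.

*Step 1: Fixing the masses.* Take a complete binary tree of depth $h$, where $2^h=64NJ$. Its leaves are the test sets, arranged so that the first two bits of a leaf's position give its type. Each inner node is a fresh point. Let $r_0$ be the root. Our first inequality is

$$1-\mu(r_0)\le0.\tag{5}$$

For an inner node $r$ and a child $T$ of $r$, put

$$g(r,T)=4\,p(r\mid r\cup T)-2+\mu(T)-\mu(r).$$

With $a=\mu(T)$ and $b=\mu(r)$, admissibility gives $a+b>0$ and

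$$g(r,T)=\frac{2(b-a)}{a+b}+a-b=\frac{(a-1)^2-(b-1)^2}{a+b}.\tag{6}$$

Define the *deviation* of a node $T$ by $d(T)=\min\{|\mu(T)-1|,\frac12\}$. We claim that

$$g(r,T)\ge\tfrac13\,d(T)^2-\tfrac8\varepsilon\,d(r)^2.\tag{7}$$

If $d(r)=\frac12$, the definition of $g$ gives $g\ge-2-1/\varepsilon\ge\frac1{12}-2/\varepsilon$, which implies (7). Otherwise $\frac12<b<\frac32$, so $(b-1)^2/(a+b)\le2d(r)^2$. Since $t^2/(t+\frac52)$ increases for $t\ge0$, we also have

$$\frac{(a-1)^2}{a+b}\ge\frac{|a-1|^2}{|a-1|+\frac52}\ge\frac{d(T)^2}{d(T)+\frac52}\ge\frac{d(T)^2}3.$$

Now (7) follows from (6).

Let $G_0=\mu(r_0)-1$. For $1\le k\le h$, let $G_k$ be the sum of $g(r,T)$ over all edges with $T$ at depth $k$. Define

$$G=\sum_{k=0}^h\kappa^{h-k}G_k,\qquad\kappa=256/\varepsilon .$$

Let $D_k$ be the sum of $d(T)^2$ over the nodes at depth $k$, and let $\Delta$ be the largest deviation of a node. Under (5) we have $G_0\ge D_0/3$. Every inner node has two children, so (7) gives $G_k\ge D_k/3-(16/\varepsilon)D_{k-1}$. Therefore (5) implies

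$$G\ge\sum_{k=0}^h\kappa^{h-k}\Big(\frac13-\frac1{16}\Big)D_k\ge\frac{\Delta^2}4.\tag{8}$$

If $\Delta=0$, then $G=0$ by (6).

*Step 2: Simulating $f$.* By splitting the numerators in (3), write $f$ as a sum of $5+12+12+40+7=76$ fractions

$$\pm\frac v{k_1w+k_2x+k_3y},\qquad v\in\{w,x,y\}.\tag{9}$$

In each of them, $v$ has a positive coefficient in the denominator. Moreover $k_1\ge2$, each $k_i\le7$, and $k_1+k_2+k_3\le15$.

Fix $j$. For $0\le s<8$, put

$$w^s=w_{j,s},\qquad x^s=u_{i_4(j),16j+s},\qquad y^s=u_{i_5(j),16j+8+s}.$$

These 24 points are distinct. We read superscripts modulo $8$. For a fraction (9), the set

$$B^s=\{w^{s+l}:0\le l<k_1\}\cup\{x^{s+l}:0\le l<k_2\}\cup\{y^{s+l}:0\le l<k_3\}$$

contains $v^s$. Let $H_j$ be obtained from $f$ by replacing each fraction with

$$\pm\frac18\sum_{s=0}^7p(v^s\mid B^s).$$

The purpose of the average is to cancel errors of first order in $\Delta$, which (8) could not absorb. We claim that

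$$H_j\ge-2^{22}\Delta^2.\tag{10}$$

For $\Delta=\frac12$ this follows from $H_j\ge-76$. So let $\Delta<\frac12$. Then every test set has mass within $\Delta$ of $1$. The masses of consecutive copies $u_{i,t}$ and $u_{i,t+1}$ differ by at most $2\Delta$, and so do the masses of any two points $w^s$. Let $\tilde w,\tilde x,\tilde y$ be the mean masses of the three groups of eight points. Each of the 24 masses is within $14\Delta$ of the mean of its group.

Consider one fraction. Put $a_s=\mu(v^s)$ and $b_s=\mu(B^s)$, and let $a,b$ be their means over $s$. By cyclic symmetry,

$$a=\tilde v,\qquad b=k_1\tilde w+k_2\tilde x+k_3\tilde y.$$

We have $|a_s-a|\le14\Delta$ and $|b_s-b|\le210\Delta$. Also $b_s,b\ge1$, because $k_1\ge2$ and every $w^s$ has mass above $\frac12$. Put $\rho=a/b\in[0,1]$. Then $|a_s-\rho b_s|\le224\Delta$ and $\sum_s(a_s-\rho b_s)=0$. Hence

$$\Big|\frac18\sum_s\frac{a_s}{b_s}-\rho\Big|=\Big|\frac18\sum_s(a_s-\rho b_s)\Big(\frac1{b_s}-\frac1b\Big)\Big|\le224\cdot210\,\Delta^2.$$

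As $76\cdot224\cdot210<2^{22}$, we obtain

$$|H_j-f(\tilde w,\tilde x,\tilde y)|\le2^{22}\Delta^2.\tag{11}$$

Together with Lemma 4.3, this proves (10).

*Step 3: Correctness.* Our second inequality is

$$F:=2^{25}J\,G+\sum_{j=0}^{J-1}H_j\le0.\tag{12}$$

Let an admissible $p$ satisfy (5) and (12). By (8) and (10), $0\ge F\ge2^{22}J\Delta^2$, so $\Delta=0$. Then $G=0$, and Lemma 5.1 gives a solution $\xi\in[0,1]^N$ of (1). By (11),

$$F=\sum_{j=0}^{J-1} f\big(1,\xi_{i_4(j)},\xi_{i_5(j)}\big).\tag{13}$$

Since $F\le0$, Lemma 4.3 shows that $\xi$ satisfies (2).

Conversely, let $\xi$ solve the system. Use the masses of Lemma 5.1, and give every inner node mass $1$. The total is at most $2^n$, so this defines a distribution. It is admissible, because every condition contains an inner node or a point $w_{j,s}$. We have $\Delta=0$, so (5) holds, and (13) gives $F=0$.

*Step 4: Size.* The left side of (5) is a layered sum. We check that $8F$ is one, too.

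Group the edges of the tree by depth and by whether the child is a left or a right child. At depth $h$, also group them by the type of the leaf. In each of the $O(h)$ groups, the sets $r\cup T$ are pairwise disjoint and are indexed by all bit strings of some length. The conditional probabilities of the group thus form a layer, in which $A$ is the set of parents $r$. By disjointness, the sum of the $\mu(T)$ over the group has the form $p(A')/\varepsilon$, and so does the sum of the $\mu(r)$.

For a fixed fraction and a fixed $s$, the sets $B^s$ belonging to different $j$ are disjoint. So $8\sum_jH_j$ is a signed sum of $76\cdot8$ layers.

In all these layers, the circuits for $i_1,\dots,i_5$ and index arithmetic suffice to locate a point. All coefficients are integers with polynomially many bits. Lemmas 4.5 and 4.2(a) complete the proof. ∎

We turn to part (b). Lowering the degree with one extra unknown for each pair of unknowns is an idea used by Nesterov [2003] for cubic forms on the sphere.

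**Proposition 5.3.** *For plain unconditional probabilities over binary variables, satisfiability is NEXPTIME-hard for one inequality of degree two, and succ∃ℝ-hard for a conjunction of two inequalities of degree three.*

*Proof.* For a circuit-described family of disjoint sets $B_z$, introduce gate variables and conjunctions $\delta_z$ as in Lemma 4.5. Write $\langle B_z\rangle$ for the term $\mathbb P(\delta_z)/\varepsilon$. Let $\nu_1,\dots,\nu_q$ list the gate violations for all families used below. Put

$$S=\mathbb P(\nu_1)+\dots+\mathbb P(\nu_q)+\sum_{T\text{ test set}}(\langle T\rangle-1)^2,$$

where the last sum is written as four sums, one for each type. After expanding the squares, $S$ has degree two. It is nonnegative in every model.

If $S=0$, the gate variables are almost surely correct. Then $\langle B\rangle=\mu(B)$ for the distribution $p$ of $\mathbf X$, and Lemma 5.1 gives a solution $\xi$ of (1). Conversely, every solution of (1) in $[0,1]^N$ arises from a model with $S=0$. Consequently,

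$$S+\sum_i\langle u_{i,0}\rangle\langle\bar u_{i,0}\rangle\le0$$

is satisfiable exactly if (1) has a solution over $\{0,1\}$. The first claim follows from Lemma 4.2(b).

For the second claim, add a point $o$ and points $v_{j,k}$ for distinct $j,k<J$. Let $v_{j,j}=u_{i_5(j),16j}$. Put $x_j=\langle u_{i_4(j),16j}\rangle$, $y_{jk}=\langle v_{j,k}\rangle$, and $t=\langle o\rangle$. The two inequalities are

$$\sum_jx_j^2\le t,\qquad S+\sum_{j,k}y_{jk}^2-2\sum_{j,k}y_{jk}x_jx_k+t^2\le0.$$

The first implies $t^2\ge\sum_{j,k}x_j^2x_k^2$. So the left side of the second is at least $S+\sum_{j,k}(y_{jk}-x_jx_k)^2$. Every model therefore has $S=0$ and $y_{jj}=x_j^2$, which yields a solution of (1) and (2).

Conversely, given a solution $\xi$, extend the masses of Lemma 5.1 by $\mu(v_{j,k})=\xi_{i_4(j)}\xi_{i_4(k)}$ and $\mu(o)=\sum_j\xi_{i_4(j)}^2$. For $j=k$ this is consistent by (2). The total mass is at most $2^n+J\le2^{n+1}$. With correct gate variables, both inequalities hold with equality. Now apply Lemma 4.2(a). ∎

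This completes the proof of Theorem 1.1.

## 6 Discussion

In the presence of summation, conditioning alone accounts for the full complexity of probabilistic and causal satisfiability. One inequality of degree one is a combinatorial problem, because a distribution can be replaced by a ranking of its outcomes (Appendix A.2). A second inequality can bound the probability of one outcome from below, as (5) does, and this is enough to encode real arithmetic.

Whether the thresholds in Theorem 1.1 separate different classes depends on the conjecture NEXPTIME ≠ succ∃ℝ, which would imply NP ≠ ∃ℝ [Bläser et al., 2024]. Part (b) determines the threshold in the degree. It does not classify a single inequality of degree three without conditioning.

# Appendix

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3.1

Take a model of $\varphi$. An endogenous variable that does not occur in $\varphi$ is never intervened on, so we eliminate it by substituting its function into the later functions. Each exogenous value now determines one of finitely many units, and their tables have exponential size.

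Expand all sums in $\varphi$. The value of every term is determined by the probabilities of exponentially many events, say $L$. Each unit gives a vector in $\{0,1\}^L$ of truth values, and the vector of probabilities is a convex combination of these vectors. By Carathéodory's theorem, at most $L+1$ of them, with positive weights, give the same vector. ∎

### A.2 Proof of Proposition 3.2

We use the classical representation of Luce choice probabilities by random rankings [Block and Marschak, 1960; Luce and Suppes, 1965]. A *ranking* $\sigma$ is a linear order of a finite set. For nonempty $B$, let $\sigma(A\mid B)$ be $1$ if the first element of $B$ lies in $A$, and $0$ otherwise. For $0<\eta<1$, let $p_{\sigma,\eta}$ be the distribution that gives the $k$th element a probability proportional to $\eta^k$.

**Lemma A.1.** *(a) For every distribution $p$ there is a random ranking with $\mathbb E\,\sigma(A\mid B)=p(A\mid B)$ whenever $p(B)>0$. If $p$ is strictly positive, every ranking has positive probability.*

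*(b) For nonempty $B$, we have $|p_{\sigma,\eta}(A\mid B)-\sigma(A\mid B)|\le\eta$.*

*Proof.* (a) Give each point $\omega$ of the support an independent exponential random time with rate $p(\omega)$. Rank these points by increasing time, and append the other points. A point $\omega\in B$ comes first in $B$ with probability $p(\omega)/p(B)$. The joint density of the times is positive, so every order of the support has positive probability.

(b) Given $B$, its first element has probability at least $1/(1+\eta+\eta^2+\cdots)=1-\eta$. ∎

*Membership.* Suppose that $\mathbf e\le\mathbf e'$ is satisfiable. Take a model from Lemma 3.1, with weights $p>0$. Expanding the sums writes $\mathbf e-\mathbf e'$ as

$$F(p)=\sum_{r=1}^R\pm\,p(A_r\mid B_r),$$

where $R$ is exponential, $A_r$ and $B_r$ are sets of units, and each $B_r$ is nonempty. Define the integer $F(\sigma)$ in the same way for a ranking of the units, and put $\eta=1/(2R)$. By Lemma A.1(a), $\mathbb E\,F(\sigma)=F(p)\le0$.

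If some ranking has $F(\sigma)\le-1$, then $F(p_{\sigma,\eta})\le-\frac12$ by Lemma A.1(b). Otherwise all $F(\sigma)$ are nonnegative. They are then all zero, since every ranking has positive probability. In that case, Lemma A.1(a) shows that $F$ vanishes on all strictly positive distributions.

In both cases some $p_{\sigma,\eta}$ satisfies the inequality. The algorithm therefore guesses an ordered list of units, assigns these geometric weights, and evaluates the inequality exactly. It performs exponentially many operations on rationals of exponential length.

*Hardness.* We reduce from the problem in Lemma 4.2(b). Take points $u_{i,j}$, $s_{i,j}$, and $o_j$ for $i<N$ and $j<J$, with $j$ read modulo $J$. We impose the following constraints on a ranking.

1. The points $u_{i,j}$ and $u_{i,j+1}$ lie on the same side of $s_{i,j}$.
2. The points $s_{i,j-1}$ and $s_{i,j}$ lie on the same side of $u_{i,j}$.
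3. For $k=1,2,3$ and $i=i_k(j)$, the points $s_{i,j}$ and $o_j$ lie on the same side of $u_{i,j}$.
4. For exactly one $k\in\{1,2,3\}$, the point $u_{i_k(j),j}$ precedes $o_j$.

Suppose that a ranking satisfies them. By 1 and 2, whether $u_{i,j}$ precedes $s_{i,j}$ does not depend on $j$. Call this truth value $\xi_i$. By 3 and 4, $\xi$ solves (1). Conversely, given a solution over $\{0,1\}$, put the $u_{i,j}$ with $\xi_i=1$ first, then all $s_{i,j}$ and $o_j$, and then all remaining points. This ranking satisfies every constraint.

Each constraint compares one point $c$, its *centre*, with at most three points $v_l$. The indicator of its violation is a multilinear integer polynomial in the indicators of the events "$c$ precedes $v_l$". The monomial with index set $I$ equals $\sigma(c\mid c\cup\{v_l:l\in I\})$. So the number $F(\sigma)$ of violated constraints is an integer combination of such quantities. Let $F(p)$ be the corresponding combination of conditional probabilities.

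Split constraints 1 and 2 by the parity of $j$, and constraints 3 by $k$. In each of the eight resulting families, different constraints involve disjoint sets of points and have the same polynomial. Each family is indexed by all bit strings of some length, and a circuit finds the constraint that contains a given point. Hence $F$ is a layered sum.

If an admissible $p$ satisfies $2F(p)-1\le0$, then $\mathbb E\,F(\sigma)\le\frac12$, so some ranking violates no constraint. If a ranking $\sigma$ violates no constraint, then $2F(p_{\sigma,\eta})-1\le0$ for small $\eta$. Lemma 4.5 with $k=1$ completes the reduction. ∎

### A.3 Proof of Proposition 3.3

We use the following result.

**Theorem A.2** [Grigoriev and Pasechnik, 2005, Thm. 1.2]. *Let $Q=(Q_1,\dots,Q_k)$ consist of integer polynomials of degree at most two in $m$ variables. Let $g$ be an integer polynomial of degree at most $d$ in $k$ variables. Real univariate representations of a set of points meeting every connected component of $\{x\in\mathbb R^m:g(Q(x))=0\}$ can be computed with $(dm)^{O(k)}$ arithmetic operations. Their degrees are at most $(dm)^{O(k)}$, and all bit sizes are at most $(dm)^{O(k)}$ times that of the input.*

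The signs of the coordinates of such a point can be found in time polynomial in the size of its representation [Basu et al., 2006, Ch. 10].

We cannot include the exponentially many conditions $p_i\ge0$ in $Q$. Instead we guess a smallest support, in the spirit of Vavasis [1990].

Given $\varphi$, guess a list of $m$ units within the bound of Lemma 3.1. Also guess truth values for the inequalities that make $\varphi$ true. Let $Q_1,\dots,Q_k$ be the outermost subterms of the form $\sum_x\mathbf e$, together with the probabilities outside all sums. Then $k\le|\varphi|$. Each $Q_i$ is an integer polynomial of degree at most two in the weights $p_1,\dots,p_m$, and can be computed in exponential time.

The guessed truth values amount to at most $|\varphi|$ conditions $g_r(Q(p))\ge0$ or $g_r(Q(p))>0$, where $\deg g_r\le|\varphi|$. Using a new unknown $s_r$, replace such a condition by

$$g_r(Q(p))-s_r^2=0\qquad\text{or}\qquad g_r(Q(p))\,s_r^2-1=0,$$

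respectively. Add the equation $p_1+\dots+p_m-1=0$. Let $Z$ be the set of real solutions $(p,s)$, with no sign condition on $p$.

The sum of the squares of these equations is a polynomial of degree $O(|\varphi|)$ in the $O(|\varphi|)$ quantities $Q_i(p)$, $s_r$, and $\sum_ip_i$. Each of these quantities has degree at most two. So Theorem A.2 samples $Z$ in time $(m+|\varphi|)^{O(|\varphi|)}2^{\mathrm{poly}(|\varphi|)}$, which is exponential. We accept if some sample point has $p\ge0$. Such a point gives a model of $\varphi$.

Conversely, let $\varphi$ be satisfiable. Among the guesses for which $Z$ contains a point with $p\ge0$, choose one with $m$ minimal. No point of $Z$ has $\min_ip_i=0$, because its weights would be nonnegative and a unit of weight zero could be deleted. Thus the continuous function $\min_ip_i$ has constant sign on each connected component of $Z$. It is positive on some component, and the algorithm accepts the sample point of that component. ∎

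## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.2

(a) Van der Zander et al. [2023, Sec. 6] prove that the following problem is succ∃ℝ-complete. Circuits list exponentially many equations of the forms $x_a=\frac18$, $x_a+x_b=x_c$, and $x_ax_b=x_c$. The question is whether they have a solution with all unknowns in $[-\frac18,\frac18]$.

In a standard system, the equations

$$\zeta_0^2=\zeta_0,\qquad\zeta_1^2=\zeta_1,\qquad\zeta_0+\zeta_0+\zeta_1=1$$

force $\zeta_0=0$ and $\zeta_1=1$. For unknowns in $[0,1]$, the relation $\alpha+\beta=\gamma$ is expressed by $\gamma+\gamma'+\zeta_0=1$ and $\alpha+\beta+\gamma'=1$, with a fresh unknown $\gamma'$. This also gives equality and halving. Using one unknown per subexpression, we can therefore express any equation built from unknowns and $1$ by addition, halving, and squaring, provided that all subexpressions take values in $[0,1]$.

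Represent $x_a$ by $\xi_a=x_a+\frac18$. Enforce $\xi_a\le\frac14$ by $\xi_a+\xi_a'=\frac14$, with a fresh unknown $\xi'_a$. The three kinds of equations become

$$\xi_a=\tfrac14,\qquad\xi_a+\xi_b=\xi_c+\tfrac18,$$
$$(\xi_a+\xi_b)^2+\tfrac9{32}=\xi_a^2+\xi_b^2+2\xi_c+\tfrac14(\xi_a+\xi_b).$$

For $\xi_a,\xi_b,\xi_c\in[0,\frac14]$, all subexpressions lie in $[0,1]$.

Each original unknown and equation is replaced by constantly many unknowns and equations, following a fixed pattern. So the new circuits can be constructed in polynomial time. Adding unused unknowns and repeating equations makes $N$ a power of two, and gives the same power-of-two number $J$ of equations of each kind.

(b) We reduce from succinct 3-SAT, which is NEXPTIME-complete [Papadimitriou, 1994, Ch. 20]. Over $\{0,1\}$, the equation $\zeta_0+\zeta_0+\zeta_1=1$ alone forces $\zeta_0=0$. Use an unknown $\xi_\ell$ for each literal $\ell$, with $\xi_\ell+\xi_{\neg\ell}+\zeta_0=1$. For a clause $\ell_1\vee\ell_2\vee\ell_3$, take fresh unknowns $s_k,s_k'$ and the equations

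$$s_1+s_2+s_3=1,\qquad s_k+s_k'+\xi_{\neg\ell_k}=1\quad(k=1,2,3).$$

These are solvable over $\{0,1\}$ exactly if one of the three literals is true. The circuits are constructed as in (a). ∎
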